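# Student-t prediction in functional ANOVA under symmetric errors: a leverage condition of sharp order for arbitrary kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional ANOVA with Gaussian process random effects is made robust by fitting Student-t errors. The posterior is then not log-concave in general, and predictions are computed from a Gaussian approximation at a mode. We justify this procedure for arbitrary kernels and designs, with hyperparameters held fixed. The true errors are independent and symmetric and satisfy an identifiability condition, but need no moments. The signal is a Gaussian random effect plus a function of bounded kernel norm. Let $h$ be the largest leverage, and let the prior variances be at most polynomial in $n$. If $h\log n$ is small, then with high probability the posterior is nearly log-concave, and two convex minimizations find its global mode. Each prediction is, up to a constant, as accurate as Gaussian process prediction from clean data. If $h\log n\to0$, the Gaussian approximation of each one-dimensional marginal is asymptotically exact. A further $q\le c/h$ arbitrary outliers move a prediction by $O(q\sqrt h)$ standard errors. Over all kernels, the orders $1/\log n$ for $h$ and $1/h$ for $q$ cannot be improved by any predictor.

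## 1. Introduction

Functional analysis of variance separates a collection of curves, such as weather records or market penetration series, into shared structure and individual departures. Zhang, Chen, Wang and Wu (2018) consider the model
$$y_{ij}(t)=\mu(t)+\alpha_i(t)+\tau_{ij}(\boldsymbol u_{ij}(t))+\varepsilon_{ij}(t),\tag{1.1}$$
where the individual effect $\tau_{ij}$ is a Gaussian process (GP). They fit t errors to resist outliers, and predict through a Gaussian approximation at a posterior mode. Their theorems concern influence functions at fixed sample size and an averaged Kullback–Leibler divergence. These results leave three questions open. Is an individual prediction accurate when the errors do not follow the fitted law? Can the right mode be found? Does the Gaussian approximation describe the exact posterior of the quantity being predicted?

When the fitted errors are Gaussian, the posterior is explicit and has a pointwise theory (Yang, Bhattacharya and Pati, 2017). When they are Student-t, it can be multimodal (Vanhatalo, Jylänki and Vehtari, 2009; Jylänki, Vanhatalo and Vehtari, 2011). General bounds for the joint Gaussian approximation require the squared effective dimension to be much smaller than $n$ (Katsevich and Spokoiny, 2025). Katsevich and Katsevich (2026) give expansions beyond this range, assuming operator norm bounds on derivatives and global growth away from the mode. For t errors, controlling the posterior away from the mode is the main difficulty.

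When the kernel has finite rank, the problem is robust linear regression. There Huber (1973) asked how small the largest leverage $h$ must be for the classical asymptotics to hold. Mammen (1989) obtained an expansion, without assuming symmetry, under $hn^{1/3}(\log n)^{2/3}\to0$. Lei, Bickel and El Karoui (2018) treat proportional dimension for convex losses, under further conditions on the design and the errors. Mei, Bai and Montanari (2018) control nonconvex losses for random designs.

This paper answers the three questions for symmetric errors and fixed hyperparameters. For a bounded kernel, the only condition on the kernel and the design is that $h\log n$ be small. No smoothness, stationarity, eigenvalue decay or randomness of the design is required, and the effective dimension may be of order $n/\log n$. When $h\log n\to0$, Student-t prediction is equivalent to ordinary GP prediction from pseudo-observations with bounded errors. Conversely, for some kernels with $h$ of order $1/\log n$, every predictor is polynomially worse than prediction from clean data.

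The proof has two main parts. The solution of the Kadison–Singer problem shows that the nonconvex sublevel sets of the loss can be covered by few balls. The Prékopa–Leindler inequality then bounds the posterior mass far from the truth, without paying a factor exponential in the dimension.

Section 2 describes the model, the predictors and their computation. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The proofs are in the Appendix.

## 2. Robust functional ANOVA model

Stack all observations in (1.1) as $y_1,\dots,y_n$, with labels $x_1,\dots,x_n$ recording level, curve and time. The mean structure is either known and subtracted, or given a Gaussian prior. In both cases the working model is
$$y_i=f(x_i)+\text{error}_i,\qquad f\sim GP(0,k).\tag{2.1}$$
By enlarging the label set, we regard the main effects and the individual effects as values of $f$ too.

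The working errors are independent Student-t variables, as in the product likelihood that Zhang et al. use for computation. We choose units in which their density is proportional to $e^{-\rho}$, where
$$\rho(u)=b\log(1+u^2),\qquad b=\nu+\tfrac12,\quad \nu>0,\qquad \psi=\rho'.$$
The kernel, the scale and $\nu$ are treated as given.

### 2.1 Prediction

A *target* $Lf$ is a finite linear combination of values of $f$, with positive prior variance. Put $p=n+1$ and write
$$f(x_i)=\phi_i^\top\beta,\qquad Lf=\phi_*^\top\beta,\qquad \beta\sim N(0,I_p).$$
The posterior $\Pi$ has density proportional to $e^{-U}$, where
$$U(\beta)=\sum_i\rho(y_i-\phi_i^\top\beta)+\tfrac12|\beta|^2 .$$
Let $\Pi_L$ be the posterior law of $Lf$. Its mean $m_L$ is the exact predictor. If $\hat\beta$ minimizes $U$, the Gaussian approximation of $\Pi_L$ is $N(\hat m_L,\hat s^2)$, with
$$\hat m_L=\phi_*^\top\hat\beta,\qquad \hat s^2=\phi_*^\top\{\nabla^2U(\hat\beta)\}^{-1}\phi_* .$$
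This is the approximation in Section 2.1 of Zhang et al., taken at the global mode.

Our benchmark is GP regression with $N(0,1)$ errors. Let $K=(k(x_i,x_j))$ and $S=(I+\sum_i\phi_i\phi_i^\top)^{-1}$, and define
$$s^2=\phi_*^\top S\phi_*,\qquad h=\max_i\,[K(I+K)^{-1}]_{ii},\qquad N=n+2+\operatorname{tr}K .$$
Thus $s^2$ is the benchmark prediction variance, and $h$ is the largest leverage. We assume $h>0$. If the prior variances are at most polynomial in $n$, then $\log N\asymp\log n$.

### 2.2 Computation of the mode

Fix a smooth even function $\chi$ that equals 1 on $[-2,2]$ and vanishes outside $[-3,3]$. For $0<\delta\le1$ put
$$\rho_\delta(e,u)=\rho(e)-\psi(e)u+\tfrac12\psi'(e)u^2+R(e,u),$$
$$R(e,u)=\chi(u/\delta)\{\rho(e-u)-\rho(e)+\psi(e)u-\tfrac12\psi'(e)u^2\}.$$
Then $\rho_\delta(e,u)=\rho(e-u)$ for $|u|\le2\delta$. The procedure has two steps.

(I) Minimize the convex function $\sum_i\{1+(y_i-\phi_i^\top\beta)^2\}^{1/2}+\frac12|\beta|^2$. Call the fitted values $\check f_i$.

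(II) Minimize $\check U(\beta)=\sum_i\rho_\delta(y_i-\check f_i,\ \phi_i^\top\beta-\check f_i)+\frac12|\beta|^2$.

Let $\check\Pi$ have density proportional to $e^{-\check U}$.

## 3. Asymptotic properties

The data need not follow (2.1). We assume the following.

**(A1)** The signal is $\tau=\tau_0+\xi$. The fixed part $\tau_0$ has norm at most $B$ in the reproducing kernel Hilbert space of $k$. The random part $\xi$ is a centred Gaussian process, possibly zero, with covariance $k_0$ such that $\omega^2k-k_0$ is positive semidefinite.

**(A2)** The errors $\varepsilon_1,\dots,\varepsilon_n$ are symmetric about zero, mutually independent, and independent of $\xi$. For some $c_0>0$,
$$E\{\rho(\varepsilon_i-u)-\rho(\varepsilon_i)\}\ge c_0\,\rho(u)\quad\text{for all }i\text{ and }u.\tag{3.1}$$

**(A3)** We have $y_i=\tau(x_i)+\varepsilon_i$ for all but at most $q$ indices. The exceptional indices and their values are arbitrary, and may depend on $\tau$ and on all the errors.

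Condition (3.1) says that the fitted likelihood identifies the centre of the errors. Every symmetric unimodal law satisfies it (Section 4.1).

Positive constants $c,C,C_1$ depend only on $\nu$, $c_0$ and $\omega$. Put $\Delta=B+q\sqrt h$. Theorems 1–3 hold for every $t$ such that
$$\log N+\Delta^2\le t\le c/h,\tag{3.2}$$
with $c$ sufficiently small. Their conclusions hold simultaneously for all choices of the outliers in (A3). We write $d_{TV}$ for total variation distance.

### 3.1 Global structure of the posterior

**Theorem 1.** *Assume (A1)–(A3) and (3.2), and take $\delta=(C_1ht)^{1/2}$ for a suitable $C_1$. With probability at least $1-e^{-t}$:*

*(i) $\Pi\{\max_i|f(x_i)-\tau(x_i)|>2\delta\}\le e^{-t}$;*

*(ii) $cS^{-1}\preceq\nabla^2\check U\preceq CS^{-1}$ everywhere, and $d_{TV}(\Pi,\check\Pi)\le e^{-t}$;*

*(iii) $U$ has a unique global minimizer, and it is the output of (I)–(II).*

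Thus any local modes far from the truth carry negligible total mass. After the change of variable $\beta\mapsto S^{-1/2}\beta$, sampling from $\Pi$ to accuracy $e^{-t}$ reduces to sampling from an explicit log-concave density with bounded condition number.

### 3.2 Robustness

**Theorem 2.** *Assume (A1)–(A3) and (3.2). Fix a target $L$ and $\lambda\ge1$. With probability at least $1-e^{-t}-e^{-\lambda^2}$,*
$$|m_L-L\tau|+|\hat m_L-L\tau|+\Big\{\int(Lf-L\tau)^2\,d\Pi\Big\}^{1/2}\le Cs\,(\lambda+B+q\sqrt h).$$
*On the same event, each of $m_L$ and $\hat m_L$ differs by at most $Cs(q\sqrt h+e^{-t})$ from its value on the unaltered data $\tau(x_i)+\varepsilon_i$.*

For a design point, $s\le\sqrt h$. Taking $t=c/h$ shows that $q$ arbitrary outliers move any fitted value by at most $Cqh$.

### 3.3 Gaussian approximation and information consistency

Let $e_i=y_i-\tau(x_i)$ and $J_i=E\psi'(\varepsilon_i)$. Letting $u\to0$ in (3.1) gives $J_i\ge2bc_0$. Following the pseudo-data device of robust smoothing (Cox, 1983; Oh, Nychka and Lee, 2007), put
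$$y_i^\circ=\tau(x_i)+\psi(e_i)/J_i .$$
Let $N(m_\circ,s_\circ^2)$ be the ordinary GP posterior of $Lf$ computed from $y^\circ$ with noise variances $1/J_i$.

**Theorem 3.** *Assume (A1)–(A3) and (3.2). Fix $L$ and $\lambda\ge1$. Then $cs\le s_\circ\le Cs$. With probability at least $1-e^{-t}-e^{-\lambda^2}$, each of*
$$d_{TV}\{\Pi_L,N(m_\circ,s_\circ^2)\},\quad d_{TV}\{\Pi_L,N(\hat m_L,\hat s^2)\},\quad \frac{|m_L-m_\circ|}{s},\quad\frac{|\hat m_L-m_\circ|}{s},\quad\Big|\frac{\hat s}{s_\circ}-1\Big|$$
*is at most $C\{\sqrt{ht}\,(\lambda+\Delta)+e^{-t}\}$. In particular, all five tend to zero in probability if $n\to\infty$, $h\log N\to0$ and $\Delta=O(1)$.*

**Corollary 1.** *Let $\tau\sim GP(0,k)$, let the errors have one fixed nondegenerate law satisfying (A2), and assume (A3). Suppose that $n\to\infty$, $h\log N\to0$ and $q\sqrt h\to0$. Let $\sigma_L^2$ be the variance of $m_\circ-L\tau$ for unaltered data. Then $(m_L-L\tau)/\sigma_L$ and $(\hat m_L-L\tau)/\sigma_L$ converge in law to $N(0,1)$. If the errors have the working t density, the intervals obtained from $N(\hat m_L,\hat s^2)$ have asymptotically nominal coverage.*

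Theorem 2 also gives a pointwise form of information consistency. Suppose a new observation at $x$ has a working t error. By convexity and $\rho''\le2b$, the Kullback–Leibler divergence from its true density to its predictive density is at most $b\int\{f(x)-\tau(x)\}^2d\Pi$. On the event of Theorem 2, with $Lf=f(x)$, this is at most $Cs^2(\lambda+\Delta)^2$.

### 3.4 Sharpness

Condition (3.2) allows $h\le c/\log N$ and $q\le c/h$. Neither order can be improved uniformly over kernels, whatever method is used.

**Theorem 4.** *In each of the following two cases there is a sequence of kernels, designs and targets, with $\tau\sim GP(0,k)$ and $\log N\asymp\log n$, such that every predictor $T$ satisfies $P(|T-L\tau|\le n^{1/3}s)\to0$.*

*(i) $q=0$, $h\log N=O(1)$, and the errors have law $(1-p_0)N(0,1)+p_0N(0,n^2)$, for any fixed $p_0\in(0,1)$. These errors satisfy (A2) with $c_0$ independent of $n$.*

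*(ii) $qh\le1$, $h\log N\to0$, $q/n\to0$, and the errors are $N(0,1)$.*

## 4. Examples

### 4.1 Error distributions

**Proposition 1.** *A symmetric unimodal law satisfies (3.1) with $c_0=\{E(1+|\varepsilon|)^{-2}\}^2$. If $F$ satisfies (3.1) and $F'$ is any symmetric law, then $(1-p_0)F+p_0F'$ satisfies it with constant $(1-p_0)c_0-p_0/2$, provided this is positive.*

This covers Gaussian, Cauchy and heavier tails, unequal error laws, and a fixed fraction of symmetric gross errors of any size. The extended t-process errors of Zhang et al. are independent and normal given one random scale per curve. The theorems apply conditionally on these scales, with $c_0$ determined by the largest.

### 4.2 Kernels and designs

Suppose each $x_i$ has $\ell$ design points $x_j$ with $\operatorname{var}\{f(x_i)-f(x_j)\}\le v$. The $i$th leverage is the least mean squared error for predicting $f(x_i)$ in the benchmark model. Comparison with the local average gives
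$$h\le v+1/\ell .$$
Now let each curve be observed at $n_0$ equally spaced times in a fixed interval. If the increments of $f$ along a curve have variance $O(|t-t'|^{2H})$ for some $H>0$, then $h=O(n_0^{-2H/(2H+1)})$. This includes Matérn kernels of every smoothness, and the kernel of Zhang et al. with Lipschitz covariates. For bounded kernels and bounded $\Delta$, the logarithm of the number of curves may grow like a small multiple of $n_0^{2H/(2H+1)}$.

For the working t law, $J_i$ is the Fisher information $2\nu(2\nu+1)/(2\nu+3)$. If $\nu>1$, the effective noise variance $1/J_i$ is the fraction $1-3/\{\nu(2\nu+1)\}$ of the actual error variance. At $\nu=1.1$ this fraction is about $0.15$.

For linear regression with design matrix $X$, take $K=\kappa X(X^\top X)^{-1}X^\top$ with $\kappa$ polynomial in $n$. Then $h$ is at most the classical maximal leverage, and $B$ is the Euclidean norm of the true mean vector divided by $\sqrt\kappa$. For bounded $\Delta$, Theorem 3 gives the classical linear expansion for the global minimizer of the penalized Student-t objective whenever $h\log n\to0$.

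## 5. Conclusion

Under (A1)–(A3), one computable number governs the guarantees for Student-t prediction. When the largest leverage is small compared with $1/\log N$ and $\Delta$ is bounded, the posterior is nearly log-concave and its global mode can be computed. Its one-dimensional marginals are close to those of a GP fitted to pseudo-observations. For some kernels, leverage of order $1/\log N$ already defeats every predictor.

The results concern fixed hyperparameters, and the constants have not been optimized. They do not assert that the joint posterior is Gaussian, or that the Laplace formula for the marginal likelihood is accurate. A fixed fraction of asymmetric outliers is not covered.

## Appendix A. Global structure of the posterior

By (A1), the values $\tau(x_i)$ and $L\tau$ correspond to a coefficient vector $\beta_0=\beta_1+\Omega g$. Here $|\beta_1|\le B$, $\|\Omega\|\le\omega$, and $g\sim N(0,I_p)$ is independent of the errors. Put
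$$\theta=S^{-1/2}(\beta-\beta_0),\qquad a_i=S^{1/2}\phi_i,\qquad a=S^{1/2}\phi_*,$$
and let $A$ have rows $a_i^\top$. Then
$$A^\top A+S=I,\qquad |a_i|^2\le h,\qquad |a|=s,\qquad S\succeq I/N .$$

**For $v\in\mathbb R^p$ we write $v_i=a_i^\top v$.** Thus $f(x_i)-\tau(x_i)=\theta_i$, $Lf-L\tau=a^\top\theta$, and
$$U(\theta)=\sum_i\rho(e_i-\theta_i)+\tfrac12|\beta_0+S^{1/2}\theta|^2 .$$
Let $[u]_x$ be the projection of $u$ onto $[-x,x]$, and let $[u]=[u]_1$. Define
$$Q(v)=\sum_i[v_i]^2+v^\top Sv,\qquad \Lambda(v)=\sum_i\log(1+v_i^2)+v^\top Sv .$$
We have $Q\le2\Lambda$, and $Q(v)=|v|^2$ when $\max_i|v_i|\le1$.

We say that $X$ *has scale* $\sigma$ if $P(|X|>\sigma x)\le2e^{-x^2}$ for all $x>0$. Besides Hoeffding's inequality and Gaussian concentration, we use the following results.

**(T1)** For any vectors $u_i$ there are signs such that $\|\sum\pm u_iu_i^\top\|\le4\|\sum(u_iu_i^\top)^2\|^{1/2}$. This is the form given by Kyng, Luh and Song (2020) to the theorem of Marcus, Spielman and Srivastava (2015).

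**(T2)** For any seminorm, a Euclidean ball of radius $x$ is covered by at most $\exp\{Cx^2(E\|g\|)^2/\gamma^2\}$ sets of seminorm diameter at most $\gamma$ (Pajor and Tomczak-Jaegermann, 1986).

**(T3)** If the $\zeta_i$ are independent, centred and bounded by $C$, then $P(\|\sum\zeta_ia_ia_i^\top\|>\gamma)\le2pe^{-c\gamma^2/h}$ for $0<\gamma\le1$. This is the matrix Bernstein inequality (Tropp, 2012).

**(T4)** A convex 1-Lipschitz function of independent variables bounded by $C$ exceeds its mean by $x$ with probability at most $e^{-cx^2}$. Also, let $F$ be a function of independent uniform signs, and let $F^{(i)}$ be its value with sign $i$ flipped. If $\sum_i(F-F^{(i)})^2\le\sigma^2$ everywhere, then $F-EF$ has scale $C\sigma$ (Boucheron, Lugosi and Massart, 2013, Chapters 5–6).

**(T5)** Let $\pi\propto e^{-V}$ with $\nabla^2V\succeq cI$. Then $\operatorname{var}_\pi F\le C\pi|\nabla F|^2$, and $F-\pi F$ has scale $C\operatorname{Lip}(F)$. For $\pi'\propto e^{-V'}$, we have $KL(\pi'\|\pi)\le C\pi'|\nabla V'-\nabla V|^2$ (Bakry, Gentil and Ledoux, 2014). The fourth moment of the distance to the mode is at most $Cp^2$.

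**(T6)** Let $0<\alpha<1$. If nonnegative measurable functions satisfy $H((1-\alpha)z+\alpha z')\ge F(z)^{1-\alpha}G(z')^\alpha$ for all $z,z'$, then $\int H\ge(\int F)^{1-\alpha}(\int G)^\alpha$. This is the Prékopa–Leindler inequality.

The repeated halving in Lemma 1 is known from Nitzan, Olevskii and Ulanovskii (2016). The use of (T6) with small $\alpha$ follows an idea of Bobkov and Ledoux (2000).

**Lemma 1.** *Let $h\le10^{-3}$.*

*(a) For all $v$ and $i$, $[v_i]^2\le hQ(v)$ and $\log(1+v_i^2)\le Ch\Lambda(v)$.*

*(b) For $m>0$ and $0<\gamma\le1$ there is a finite set $\mathcal V(m,\gamma)\subset\{Q\le m\}$ with*
$$\log|\mathcal V(m,\gamma)|\le C\gamma^{-2}hm\log N$$
*and the following property. Whenever $Q(v)\le m$, some $w\in\mathcal V(m,\gamma)$ satisfies $|v-w|\le10\sqrt m$ and $\max_i|v_i-w_i|\le\gamma$.*

**Proof.** Write $S_T=\sum_{i\in T}a_ia_i^\top$. Let $\ell$ be the largest power of two with $h\ell\le10^{-3}$. If $\|2^jS_T\|\le3/2$, then (T1) splits $T$ into two parts $T'$, each satisfying
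$$\|2^{j+1}S_{T'}-2^jS_T\|\le5(h2^j)^{1/2}.$$
These errors sum over $2^j<\ell$ to at most $13(h\ell)^{1/2}<1/2$. Induction therefore partitions $\{1,\dots,n\}$ into $\ell$ parts $T$ with
$$\tfrac12I\preceq M_T:=\ell S_T+S\preceq\tfrac32I .\tag{A.1}$$

(a) If $\max_i|v_i|\le1$, then $v_i^2\le h|v|^2=hQ(v)$. Otherwise shrink $v$ until this maximum is 1. Shrinking does not increase $Q$, so $Q(v)\ge1/h$. This proves the first bound.

For the second, put $x=\Lambda(v)/\ell$. Some part $T$ has $\sum_T\log(1+v_j^2)\le x$, and hence $\sum_Tv_j^2\le e^x-1$. By (A.1),
$$v_i^2\le h|v|^2\le2h\ell(e^x-1+x)\le e^x-1 .$$
Since $\ell>1/(2000h)$, the bound follows.

(b) Choose a part $T$ with $\sum_T[v_i]^2\le m/\ell$. The set $T_1=\{i\in T:|v_i|>1\}$ has at most $m/\ell$ elements. Put $M'=\ell S_{T\setminus T_1}+S$. Then $|M'v|^2\le\frac32v^\top M'v\le3m$, and
$$v=\ell M_T^{-1}\sum_{i\in T_1}v_ia_i+M_T^{-1}M'v .$$
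So $v$ lies within $2\sqrt{3m}$ of a subspace of dimension at most $m/\ell$. This subspace is determined by $T_1$, for which there are at most $(n+1)^{m/\ell}$ choices.

We also have $|v|^2\le Nm$. In each subspace, take a $\sqrt m$-net of the ball of radius $\sqrt{Nm}$, with at most $(3\sqrt N)^{m/\ell}$ points. This covers $\{Q\le m\}$ by $\exp(Chm\log N)$ balls of radius $5\sqrt m$.

Subdivide each ball by (T2), using $E\max_i|a_i^\top g|\le C(h\log N)^{1/2}$. Choose one point of $\{Q\le m\}$ from each piece that meets it. ♯

Define
$$D(e,u)=\rho(e-u)-\rho(e)+\psi(e)[u].$$
Taylor's formula and the inequality $1+(e-u)^2\le(1+|u|)^2(1+e^2)$ give
$$|D(e,u)|\le C\log(1+u^2),\qquad|\partial_eD(e,u)|\le C[u]^2 .\tag{A.2}$$

**Lemma 2.** *There is $c_1>0$ such that, if $h\log N$ is sufficiently small, then with probability at least $1-e^{-c/h}$,*
$$\sum_iD(\varepsilon_i,v_i)+\tfrac12v^\top Sv\ge4c_1\Lambda(v)\quad\text{for all }v\in\mathbb R^p .$$

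**Proof.** *One scale.* Let $(X_i(\cdot),\zeta_i)$ be independent centred pairs. Suppose that $|\zeta_i|$, $\sup|X_i|$ and $\operatorname{Lip}(X_i)$ are at most $C$, and that $|X_i(u)-\zeta_iu^2|\le C|u|^3$ for $|u|\le1$. Fix $0<\gamma<1/2$. We claim that, if $h\log N$ is small in terms of $\gamma$, then with probability at least $1-e^{-c_\gamma/h}$,
$$\Big|\sum_iX_i(v_i)\Big|\le C\gamma Q(v)\quad\text{for all }v.\tag{A.3}$$
Here $C$ does not depend on $\gamma$.

By (T3) we may assume $\|\sum\zeta_ia_ia_i^\top\|\le\gamma$. If $Q(v)\le\gamma^2/h$, then all $|v_i|\le\gamma$ by Lemma 1(a), and (A.3) follows.

Otherwise, take $m=2^j\gamma^2/h$, $j\ge1$, with $m/2<Q(v)\le m$. Approximate $v$ by $w\in\mathcal V(m,\gamma^3)$, and put $d=v-w$ and $T=\{i:|w_i|>\gamma\}$. Since $|T|\le m/\gamma^2$, and $|v_i|\le2\gamma$ outside $T$,
$$\sum_iX_i(v_i)=\sum_TX_i(w_i)+\sum_{T^c}\zeta_iw_i^2+2d^\top\sum_{T^c}\zeta_iw_ia_i+\sum_{T^c}\zeta_id_i^2+O(\gamma m).$$
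The last sum is at most $\gamma|d|^2+C|T|\gamma^6\le C\gamma m$ in absolute value.

For fixed $w$, Hoeffding's inequality bounds each of the first two sums by $\gamma m$, except with probability $Ce^{-c\gamma^4m}$. The norm of $\sum_{T^c}\zeta_iw_ia_i$ is convex and 1-Lipschitz in $\zeta$, with mean at most $C\sqrt{hm}$. By (T4) it is at most $C\gamma\sqrt m$, except with probability $e^{-c\gamma^2m}$. Lemma 1(b) permits a union bound over $w$ and $m$, which proves (A.3).

*All scales.* Let
$$F_j(e,u)=\rho\{2^{-j}(e-u)\}-\rho\{2^{-j}(e-[u]_{2^j})\},\qquad\Gamma=F_0-F_1 .$$
The function $F_j$ vanishes for $|u|\le2^j$. Telescoping gives
$$D(e,u)=D(e,[u])+\sum_{j\ge0}\Gamma(2^{-j}e,2^{-j}u).$$
With the bounded Lipschitz function $\bar\rho(x)=\rho(x)-\rho(x/2)$, we have
$$\Gamma(e,u)=\bar\rho(e-u)-\bar\rho(e-[u])+\rho\{(e-[u]_2)/2\}-\rho\{(e-[u])/2\}.$$
Hence $\Gamma$ is bounded, Lipschitz in $u$, and zero for $|u|\le1$.

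Apply (A.3) to the centred version of $D(\varepsilon_i,[\cdot])$, with $\zeta_i=\{\psi'(\varepsilon_i)-J_i\}/2$. Apply it also to the centred version of $\Gamma(2^{-j}\varepsilon_i,\cdot)$, with $\zeta_i=0$, for the $O(\log N)$ values of $j$ with $2^j\le\sqrt N/\gamma$. The remaining values of $j$ contribute at most $C\gamma^2v^\top Sv$, because
$$\#\{i:|v_i|>2^j\}\le4^{-j}Nv^\top Sv .$$
Since $\sum_jQ(2^{-j}v)\le C\Lambda(v)$, the sum $\sum_iD(\varepsilon_i,v_i)$ differs from its mean by at most $C\gamma\Lambda(v)$, for all $v$. By symmetry and (3.1), its mean is at least $c_0\sum_i\rho(v_i)$. Taking $\gamma$ small proves the lemma. ♯

We next introduce a strongly convex function that agrees with $U$ near the truth. Let $\delta=(C_1ht)^{1/2}$ with $C_1\ge1$, and suppose $\delta$ is small. By (3.2), $h\le\delta^2$ and $qh\le\delta$. From the definition of $R$,
$$|\partial_u^jR|\le C\delta^{3-j}\quad(0\le j\le3),\qquad R(-e,-u)=R(e,u).\tag{A.4}$$
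Put
$$V_0(\theta)=\sum_i\rho_\delta(\varepsilon_i,\theta_i)+(\Omega g)^\top S^{1/2}\theta+\tfrac12\theta^\top S\theta,$$
$$V_1(\theta)=\sum_i\{\rho(e_i-\theta_i)-\rho(\varepsilon_i-\theta_i)\}+\beta_1^\top S^{1/2}\theta+\tfrac12|\beta_0|^2,$$
and $V=V_0+V_1$. Then $V=U$ wherever $\max_i|\theta_i|\le2\delta$. The sum in $V_1$ has at most $q$ nonzero terms, so $|\nabla V_1|\le C\Delta$ and $\|\nabla^2V_1\|\le Cqh$.

We have $\nabla V_0(\theta)=M\theta-\eta+A^\top r(\theta)$, where
$$M=S+\sum_i\psi'(\varepsilon_i)a_ia_i^\top,\quad\eta=\sum_i\psi(\varepsilon_i)a_i-S^{1/2}\Omega g,\quad r(\theta)=\big(\partial_uR(\varepsilon_i,\theta_i)\big)_{i\le n}.$$
The map $r$ is $C\delta$-Lipschitz. The matrix $M_0=EM$ satisfies $cI\preceq M_0\preceq CI$.

By (T3), the event $\mathcal E=\{\|M-M_0\|\le\delta\}$ fails with probability at most $2pe^{-c\delta^2/h}$. On $\mathcal E$,
$$\|\nabla^2(V_0+xV_1)-M_0\|\le C\delta\quad\text{everywhere, for }0\le x\le1.\tag{A.5}$$
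Since $\psi'$ is even, $M$ and $\mathcal E$ depend only on the absolute errors.

We treat the mode and the posterior together. Let $(\mu_0,\mu)$ be either the laws proportional to $(e^{-V_0},e^{-V})$, or the point masses at their modes. In both cases $\mu_0\nabla V_0=\mu\nabla V=0$, and
$$|\mu F-\mu_0F|\le C\Delta\operatorname{Lip}(F).\tag{A.6}$$
For modes, (A.6) follows from strong convexity. For densities, the derivative of the mean of $F$ along $V_0+xV_1$ is $-\operatorname{cov}(F,V_1)$, and (T5) applies.

**Lemma 3.** *Condition on absolute errors for which $\mathcal E$ holds. For $x\in\mathbb R^n$ and $z\in\mathbb R^p$, the variable $x^\top\mu_0r$ has scale $C\delta|x|$. The variables $z^\top\eta$ and $z^\top\mu_0\theta$ have scale $C|z|$.*

**Proof.** The remaining randomness consists of $g$ and the independent signs of the errors. Let $F=x^\top\mu_0r$. Reversing $g$ and all signs reflects $\mu_0$. By (A.4) it changes the sign of $F$, so $EF=0$. The argument for (A.6) shows that $F$ is $C\delta|x|$-Lipschitz in $g$. By (T4) and Gaussian concentration, the first assertion reduces to
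$$\sum_i(F-F^{(i)})^2\le C\delta^2|x|^2.\tag{A.7}$$
Flipping sign $i$ has two effects. It adds to $V_0$ a $C$-Lipschitz function of $\theta_i$ alone, and it changes the $i$th entry of $r$ by $O(\delta^2)$. The second effect contributes $O(\delta^4|x|^2)$ to (A.7).

*Densities.* The flip multiplies the density of $\mu_0$ by a function $l_i(\theta_i)$ with $\mu_0l_i=1$ and $|l_i'|\le Cl_i$. Jensen's inequality gives $\mu_0\log l_i\le0$, so (T5) gives $\mu_0l_i^2\le C$. The resulting change in $F$ is $\operatorname{cov}_{\mu_0}(x^\top r,l_i)$. For any unit vector $u\in\mathbb R^n$, (T5) and $\|A\|\le1$ give
$$\operatorname{var}_{\mu_0}\Big(\sum_iu_il_i\Big)\le C\sum_iu_i^2\,\mu_0(l_i'^2)\le C .$$
Therefore $\sum_i\operatorname{cov}(x^\top r,l_i)^2\le C\operatorname{var}(x^\top r)\le C\delta^2|x|^2$.

*Modes.* Let $\theta^0$ minimize $V_0$, and let the flip move it by $d^i$. Then $\nabla V_0(\theta^0+d^i)=u_ia_i$ with $|u_i|\le C$, so $|d^i|\le C\sqrt h$. Let $\Theta$ have columns $d^i$, and put $R_2=\operatorname{diag}\{\partial_u^2R(\varepsilon_j,\theta_j^0)\}$.

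By Taylor's formula, the matrix with columns $r(\theta^0+d^i)-r(\theta^0)$ equals $R_2A\Theta+W$, where $|W_{ji}|\le C(a_j^\top d^i)^2$. The absolute column sums of $W$ are at most $Ch$, and its absolute row sums are at most $Ch\|\Theta\|^2$. Hence $\|W\|\le Ch\|\Theta\|$. Moreover,
$$\nabla^2V_0(\theta^0)\,\Theta=A^\top\operatorname{diag}(u_i)-A^\top W .$$
So $\|\Theta\|\le C+Ch\|\Theta\|$, which gives $\|\Theta\|\le C$ for small $h$. Thus $\|R_2A\Theta+W\|\le C\delta$, and (A.7) holds.

The assertion for $z^\top\eta$ follows from Hoeffding's inequality. The last assertion follows from $M\mu_0\theta=\eta-A^\top\mu_0r$. ♯

**Proof of Theorem 1.** We first fix a small $\gamma\le1/6$ in terms of $c_1$. We then take $C_1$ large. Finally we take $c$ in (3.2) small, so that in particular $\delta\le\gamma$. Put
$$m_0=C_1t=\delta^2/h,\qquad\mathcal M=\{2^jm_0:j\ge1\}.$$

*Step 1: a good set.* Define
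$$\mathcal C=\{z:\max_i|z_i|\le\delta,\ |z|^2\le pm_0\},$$
$$Y_w(z)=-\sum_i\psi(e_i-z_i)[w_i]+(\beta_0+S^{1/2}z)^\top S^{1/2}w .$$
Let $\mathcal G$ consist of those $z\in\mathcal C$ such that $|Y_w(z)|\le\gamma m$ for all $m\in\mathcal M$ and $w\in\mathcal V(m,\gamma)$. We claim that, except with probability $e^{-cm_0}$, both versions of $\mu$ satisfy
$$\mu(\mathcal G)\ge1-e^{-cm_0},\qquad\max_i|\mu\theta_i|\le\delta.\tag{A.8}$$
Here and in Step 3, the constant in $e^{-cm_0}$ does not depend on $C_1$.

Let
$$\tilde Y_w(z)=-\sum_i\{\psi(\varepsilon_i)-\psi'(\varepsilon_i)z_i-r_i(z)\}[w_i]+(\Omega g+S^{1/2}z)^\top S^{1/2}w .$$
On $\mathcal C$ the expression in braces equals $\psi(\varepsilon_i-z_i)$. By Lemma 1(a), on $\mathcal C$,
$$|Y_w-\tilde Y_w|\le Cq\sqrt{hm}+B\sqrt m\le\gamma m/2 .$$

Consider the following triples $(F,\sigma,x)$:

- each Euclidean coordinate of $\theta$, with $\sigma=1$ and $x=\sqrt{m_0}$;
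- each $\theta_i$, with $\sigma=\sqrt h$ and $x=\delta$;
- each $\tilde Y_w$ with $w\in\mathcal V(m,\gamma)$, with $\sigma=\sqrt m$ and $x=\gamma m/2$.

In every case $F$ is $C\sigma$-Lipschitz, and $\mu_0F$ has scale $C\sigma$ by Lemma 3 and Hoeffding's inequality. So $|\mu_0F|\le x/4$, except with probability $2e^{-cx^2/\sigma^2}$. Since $\Delta^2\le m_0/C_1$, (A.6) then gives $|\mu F|\le x/2$. By (T5), $\mu(|F|>x)\le2e^{-cx^2/\sigma^2}$.

By Lemma 1(b) and (3.2), these bounds sum to at most $e^{-cm_0}$. This proves (A.8). The event used does not depend on the outliers. From now on we work on this event and on that of Lemma 2.

*Step 2: a tangent inequality.* For $z\in\mathcal C$ and any $v$, (A.2) and Lemma 1(a) give
$$\sum_i|D(e_i-z_i,v_i)-D(\varepsilon_i,v_i)|\le C(\delta+qh)\Lambda(v).$$
Lemma 2 therefore gives
$$\sum_iD(e_i-z_i,v_i)+\tfrac12v^\top Sv\ge c_1Q(v).\tag{A.9}$$

Let $\mathcal O=\{\theta:\max_i|\theta_i|>2\delta\}$. For $\theta\in\mathcal O$, Lemma 1(a) gives $\min_{z\in\mathcal C}Q(\theta-z)\ge m_0$. Choose $m\in\mathcal M$ so that this minimum lies in $[m/2,m]$, and apply Lemma 1(b) to a minimizing difference. This produces $w\in\mathcal V(m,\gamma)$ such that, for every $z\in\mathcal C$, the vector $v=\theta-z$ satisfies
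$$Q(v)\ge m/2,\qquad\max_i|v_i-w_i|\le3\gamma,\qquad|v-w|\le12\sqrt{pm}.\tag{A.10}$$
Let $\mathcal R(m,w)$ be the closed set of all $\theta$ with this property. These sets cover $\mathcal O$.

Write $\varphi(u)=u-[u]$. Direct expansion gives
$$\begin{aligned}U(\theta)-U(z)-\nabla U(z)^\top(v-w)={}&\sum_iD(e_i-z_i,v_i)+\tfrac12v^\top Sv+Y_w(z)\\&+\sum_i\psi(e_i-z_i)\{\varphi(v_i)-\varphi(w_i)\}.\end{aligned}$$
A term of the last sum vanishes unless $|w_i|>1/2$. There are at most $4m$ such indices, so the sum is $O(\gamma m)$. Combining (A.9), (A.10) and the definition of $\mathcal G$, we obtain, for small $\gamma$,
$$U(\theta)\ge V(z)+\nabla V(z)^\top(\theta-w-z)+c_1m/4\qquad(\theta\in\mathcal R(m,w),\ z\in\mathcal G).\tag{A.11}$$

By (A.8), the minimizer $\hat\theta$ of $V$ belongs to $\mathcal G$. Taking $z=\hat\theta$ shows that $U>U(\hat\theta)$ on $\mathcal O$. Outside $\mathcal O$ we have $U=V$. So $\hat\theta$ is the unique global minimizer of $U$.

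*Step 3: posterior mass.* Let $Z=\int e^{-V}$ and $\tilde\Pi=e^{-V}/Z$. The upper Hessian bound in (A.5), together with (A.10) and (A.11), gives
$$V\{(1-\alpha)z+\alpha(\theta-w)\}\le(1-\alpha)V(z)+\alpha\{U(\theta)-c_1m/4\}+C\alpha^2pm$$
for $z\in\mathcal G$, $\theta\in\mathcal R(m,w)$ and $0<\alpha<1$. By (T6),
$$Ze^{C\alpha^2pm}\ge\{Z\tilde\Pi(\mathcal G)\}^{1-\alpha}\Big(e^{c_1m/4}\int_{\mathcal R(m,w)}e^{-U}\Big)^\alpha .$$
Take $\alpha$ to be a small constant divided by $p$. Since $p\le e^t$, (A.8) yields
$$\int_{\mathcal R(m,w)}e^{-U}\le Z\exp\{-c_1m/4+C\alpha pm+2\alpha^{-1}e^{-cm_0}\}\le Ze^{-c_1m/8}.$$

There are at most $e^{c_1m/16}$ choices of $w$, and $|\theta|^2\le CNm$ on $\mathcal R(m,w)$. Summing over $w$ and $m$ gives
$$\int_{\mathcal O}(1+|\theta|^2)e^{-U}\le Ze^{-cm_0}.$$
The same bound holds with $V$ in place of $U$. This follows from (A.8), the Cauchy–Schwarz inequality and $\tilde\Pi|\theta|^4\le C(pm_0)^2$. Since $U=V$ outside $\mathcal O$, for large $C_1$ we conclude that
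$$\int(1+|\theta|^2)\,|d\Pi-d\tilde\Pi|\le e^{-2t}.\tag{A.12}$$
With (A.8), this proves (i).

*Step 4: the procedure.* Lemma 3 and the bounds on $\theta_i$ in Step 1 used only three properties of the loss. It is even, its first three derivatives are bounded, and its expected second derivative is bounded below by a positive constant.

The loss $(1+u^2)^{1/2}$ has these properties. Indeed, $\psi'(u)\le2b\,1\{|u|\le1\}$ and $J_i\ge2bc_0$ imply $P(|\varepsilon_i|\le1)\ge c_0$. So, except with probability $e^{-cm_0}$, the objective in (I) has a stationary point with $\max_i|\theta_i|\le\delta$. By strict convexity this point is its minimizer. Hence $\max_i|\check f_i-\tau(x_i)|\le\delta$.

It follows that $\psi'(y_i-\check f_i)=\psi'(\varepsilon_i)+O(\delta)$ for all but $q$ indices. Thus $\|\nabla_\theta^2\check U-M_0\|\le C\delta$ everywhere, which is the Hessian bound in (ii).

The functions $\check U$, $U$ and $V$ agree, together with their gradients, wherever $\max_i|\theta_i|\le\delta$. Hence $\hat\theta$ minimizes $\check U$, which proves (iii).

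Finally, $|\nabla\check U-\nabla V|\le C|\theta-\hat\theta|$ everywhere, and this difference vanishes on $\mathcal C$. By (T5),
$$KL(\tilde\Pi\|\check\Pi)\le Cp\,\tilde\Pi(\mathcal C^c)^{1/2}.$$
Pinsker's inequality, (A.8) and (A.12) complete the proof of (ii). The exceptional probabilities total at most $e^{-t}$. ♯

## Appendix B. Robustness and Gaussian approximation

We work on the event of Theorem 1.

**Proof of Theorem 2.** By Lemma 3 and (A.6), both versions of $\mu$ satisfy $|a^\top\mu\theta|\le Cs(\lambda+\Delta)$, except with probability $e^{-\lambda^2}$. By (T5), the variance of $a^\top\theta$ under $\tilde\Pi$ is at most $Cs^2$. Inequality (A.12) transfers the first two moments to $\Pi$. This proves the first assertion.

The unaltered data are one of the choices allowed in (A3), so (A.12) holds for them as well. The gradients of the two corresponding functions $V$ differ by at most $Cq\sqrt h$. The argument for (A.6), followed by (A.12), gives the second assertion. ♯

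**Proof of Theorem 3.** In the coordinates $\theta$, the pseudo-data posterior is $N(\theta^\circ,M_0^{-1})$, where
$$M_0\theta^\circ=\sum_i\psi(e_i)a_i-S^{1/2}\beta_0=\eta-\nabla V_1(0).$$
Thus $s_\circ^2=a^\top M_0^{-1}a\asymp s^2$. From $\mu\nabla V=0$ we obtain
$$\mu\theta-\theta^\circ=(M^{-1}-M_0^{-1})\{\eta-\nabla V_1(0)\}-M^{-1}A^\top\mu r-M^{-1}\{\mu\nabla V_1-\nabla V_1(0)\}.$$

Multiply by $a^\top$, and recall that $M$ depends only on the absolute errors. By Lemma 3 and (A.6), the first two terms are at most $C\delta s(\lambda+\Delta)$ in absolute value, except with probability $e^{-\lambda^2}$. By (A.8) and (T5), $\mu|\theta_i|\le C\delta$. The third term is therefore at most $Csq\sqrt h\,\delta$.

With (A.12), this bounds $|m_L-m_\circ|$ and $|\hat m_L-m_\circ|$. By (A.5), $|\hat s/s_\circ-1|\le C\delta$.

It remains to control the shape of the marginal. Under $\tilde\Pi$, put
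$$X=a^\top(\theta-\tilde\Pi\theta)/s_\circ,\qquad X'=a^\top M_0^{-1}\nabla V(\theta)/s_\circ .$$
The difference $X'-X$ is centred, and it is $C\delta$-Lipschitz by (A.5). So $E|X'-X|\le C\delta$. Integration by parts gives $E\{X'F(X)\}=EF'(X)$ for bounded Lipschitz $F$.

Stein's bound (Nourdin and Peccati, 2012, Section 3.3) states that
$$d_{TV}\{X,N(0,1)\}\le\sup|E\{F'(X)-XF(X)\}|,$$
where the supremum is over $F$ with $|F|\le\sqrt{\pi/2}$ and $|F'|\le2$. The right side is therefore at most $C\delta$.

Combining this with (A.12) and the bounds on the means and variances gives both total variation bounds. For the last assertion, take $t=\log N+\Delta^2$ and let $\lambda\to\infty$ slowly. ♯

**Proof of Corollary 1.** We may take $\beta_1=0$ and $\Omega=I$. By Theorem 3, both prediction errors equal $a^\top M_0^{-1}\eta+o_P(s)$. The variance of the leading term is
$$\sigma_L^2=a^\top M_0^{-1}\{E\psi(\varepsilon_1)^2\,A^\top A+S\}M_0^{-1}a\asymp s^2 .$$
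That term is a Gaussian variable plus independent centred summands, each bounded by $Cs\sqrt h$. Lindeberg's theorem gives the normal limit.

For the working density, $E\psi^2=E\psi'$, so $\sigma_L=s_\circ$. Since $\hat s/s_\circ\to1$ in probability, the coverage statement follows. ♯

## Appendix C. Error distributions and sharpness

**Proof of Proposition 1.** A symmetric unimodal variable is uniform on $[-w,w]$ for a random $w\ge0$. Given $w>0$, the derivative of the left side of (3.1) at $u\ge0$ is
$$\frac{\rho(w+u)-\rho(w-u)}{2w}\ge\frac{2bu}{1+(w+u)^2}\ge\frac{\psi(u)}{(1+w)^2}.$$
The first inequality uses $\log x\ge1-1/x$. The final bound also holds for $w=0$. So (3.1) holds with constant
$$E(1+w)^{-2}\ge\{E(1+w)^{-1}\}^2=\{E(1+|\varepsilon|)^{-2}\}^2.$$

For the second assertion, the Cauchy–Schwarz inequality gives
$$\{1+(e-u)^2\}\{1+(e+u)^2\}=(1+e^2-u^2)^2+4u^2\ge\frac{(1+e^2)^2}{1+u^2/4}.$$
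Under any symmetric law, the left side of (3.1) is therefore at least $-\rho(u)/2$. ♯

**Proof of Theorem 4.** Take $d$ independent $N(0,n^2)$ random effects, each observed $\ell$ times, so that $n=d\ell$. Then $h=n^2/(1+\ell n^2)\le1/\ell$ and $\log N\asymp\log n$.

(i) Let $\ell=\lfloor\log d/\{2\log(1/p_0)\}\rfloor$, and let the target be the sum of the effects. Then $h\log N=O(1)$ and $s^2=dh\le n/\ell$. Proposition 1 gives (A2) with a constant depending only on $p_0$.

With probability at least $1-(1-d^{-1/2})^d\to1$, all errors in some group come from $N(0,n^2)$. Reveal the mixture labels to the predictor. On this event, given the labels and the data, the target is Gaussian with variance at least $n^2/(\ell+1)\ge ns^2/2$. Every interval of length $2n^{1/3}s$ then has conditional probability $O(n^{-1/6})$.

(ii) Take $q=\ell=d$, and let the target be the first effect. Replace all its observations by zero. The target is then $N(0,n^2)$ and independent of the data, while $s\le1$. ♯

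## References

Bakry, D., Gentil, I., Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

Bobkov, S.G., Ledoux, M. (2000). From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geom. Funct. Anal.* 10, 1028–1052.

Boucheron, S., Lugosi, G., Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Cox, D.D. (1983). Asymptotics for M-type smoothing splines. *Ann. Statist.* 11, 530–551.

Huber, P.J. (1973). Robust regression: asymptotics, conjectures and Monte Carlo. *Ann. Statist.* 1, 799–821.

Jylänki, P., Vanhatalo, J., Vehtari, A. (2011). Robust Gaussian process regression with a Student-t likelihood. *J. Mach. Learn. Res.* 12, 3227–3257.

Katsevich, A., Katsevich, A. (2026). High-dimensional Laplace asymptotics up to the concentration threshold. arXiv:2602.23151.

Katsevich, A., Spokoiny, V. (2025). A unified theory of the high-dimensional Laplace approximation with application to Bayesian inverse problems. arXiv:2509.07952.

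Kyng, R., Luh, K., Song, Z. (2020). Four deviations suffice for rank 1 matrices. *Adv. Math.* 375, 107366.

Lei, L., Bickel, P.J., El Karoui, N. (2018). Asymptotics for high dimensional regression M-estimates: fixed design results. *Probab. Theory Related Fields* 172, 983–1079.

Mammen, E. (1989). Asymptotics with increasing dimension for robust regression with applications to the bootstrap. *Ann. Statist.* 17, 382–400.

Marcus, A., Spielman, D., Srivastava, N. (2015). Interlacing families II: mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.* 182, 327–350.

Mei, S., Bai, Y., Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. *Ann. Statist.* 46, 2747–2774.

Nitzan, S., Olevskii, A., Ulanovskii, A. (2016). Exponential frames on unbounded sets. *Proc. Amer. Math. Soc.* 144, 109–118.

Nourdin, I., Peccati, G. (2012). *Normal Approximations with Malliavin Calculus*. Cambridge University Press.

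Oh, H.-S., Nychka, D., Lee, T.C.M. (2007). The role of pseudo data for robust smoothing with application to wavelet regression. *Biometrika* 94, 893–904.

Pajor, A., Tomczak-Jaegermann, N. (1986). Subspaces of small codimension of finite-dimensional Banach spaces. *Proc. Amer. Math. Soc.* 97, 637–642.

Tropp, J.A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 389–434.

Vanhatalo, J., Jylänki, P., Vehtari, A. (2009). Gaussian process regression with Student-t likelihood. *Advances in Neural Information Processing Systems* 22.

Yang, Y., Bhattacharya, A., Pati, D. (2017). Frequentist coverage and sup-norm convergence rate in Gaussian process regression. arXiv:1708.04753.

Zhang, C., Chen, Z., Wang, Z., Wu, Y. (2018). Robust functional ANOVA model with t-process. arXiv:1812.07173.
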